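\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand\bR{\mathbb{R}}
\newcommand\cA{\mathcal{A}}
\newcommand\cS{\mathcal{S}}
\newcommand\cX{\mathcal{X}}
\newcommand\bone{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Passivity and Sharp Gain Conditions for Population Dynamics with Conformity Biases on Hidden Homophilic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how to steer decision makers who conform to their neighbors in a social network that the planner cannot see.
The planner measures only the overall shares of $n$ strategies and posts one cost vector for everybody.
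We allow any finite number of logit-type groups with a common update rate $\eta$.
Their additive bias has a population-wide part of strength at most $c^H$ and a network part, whose influence matrices are symmetric and positive semi-definite with entries in $[0,c]$.
We first prove a passivity inequality whose coefficient is independent of the number of groups, their preferences and their noise levels.
We then show that the proportional-integral mechanism, with proportional gain $\kappa$ and integral gain $\rho$, drives every such population from every initial state to a given interior target if and only if $\kappa\ge c^H+\gamma_nc$ and $\rho\ge\eta\gamma_nc$, where $\gamma_n=1/(1-\cos(180^\circ/n))$.
If either condition is violated, some logit population fails to converge to the target from almost every initial state.
Without positive semi-definiteness, no pair of gains works for all populations.
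\end{abstract}

\section{Introduction}

People who choose a route, an energy source or an evacuation plan tend to follow what others do.
This conformity bias can give a population several stable states under the same costs~\cite{BD2001}, and it can make the socially desired state unstable.
Conformity is also largely local, since people follow their own communities more than strangers.
A planner rarely knows these communities.
It typically sees a total count for each option and must offer the same price to everybody.
It is therefore natural to ask whether such coarse feedback can control a conformist population, and how strong it has to be.

Passivity is a standard tool for the analysis of population dynamics.
The theories of $\delta$-passivity and $\delta$-dissipativity~\cite{FS2013,PMS2019,AM2021} give convergence when the game is contractive, possibly after weighting, or when noise makes up for the lack of contractivity.
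Similarly, logit dynamics are globally stable under large noise or in monotone separable games~\cite{CC2023}.
Strong conformity violates these conditions.
Counterclockwise dissipativity~\cite{MCH2025,JM2026} covers potential games of coordination type.
It yields convergence to the equilibrium set of a given game, but does not prescribe which shares emerge.

Mechanisms that induce a prescribed state have been proposed in several settings.
Nudging of biased logit dynamics is studied in~\cite{CL2018}, and equilibrium selection by adaptive gains in~\cite{GPet2025}.
Heterogeneous replicator dynamics are controlled from aggregate observations in~\cite{MKU2016,F2025}.
In~\cite{F2025}, the planner knows the preferences, and global stability is proved for two groups and two routes.
The controller in~\cite{RYZ2026} uses knowledge of the network to target individual nodes.
The closest work is that of Yamashita et al.~\cite{YIet2021}.
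For a single logit population with an additive conformity bias of strength $c^H$, they show by $\delta$-passivity that a proportional-integral (PI) mechanism achieves any interior target if its proportional gain exceeds $c^H$.
Their argument works because the bias depends only on the measured state, so that feedback can cancel it.
With local conformity, communities can polarize while the measured shares stay constant, and no gain cancels this instability.

In this paper, we show that the same mechanism nevertheless controls a large class of hidden networks, and we determine exactly which gains work for the whole class.
The groups share an update rate, but may differ in size, preferences and noise level.
The network is homophilic, by which we mean that its influence matrices are symmetric, entrywise non-negative and positive semi-definite.
The main idea is to compare the posted cost with the unknown cost at which the intended choices would add up to the target.
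A change of the common cost moves all groups in the same direction along one ordering of the strategies.
Hence, the hidden responses to this change are bounded by the aggregate response.

The contributions are the following:
\begin{itemize}
\item a passivity inequality that holds uniformly over this class, with the best possible coefficient (Theorem~\ref{th:pass}),
\item necessary and sufficient conditions on the two PI gains for global convergence throughout the class (Theorems~\ref{th:conv} and~\ref{th:sharp}), and
\item two impossibility results: no fixed PI gains suffice if positive semi-definiteness is dropped (Theorem~\ref{th:sharp}), and dynamic mechanisms with bounded derivatives and symmetric instantaneous gain cannot stabilize the class below the proportional threshold (Theorem~\ref{th:any}).
\end{itemize}
The mechanism itself is taken from~\cite{YIet2021}.
The sources of the other ideas that we use are given in Remark~\ref{rem:credit}.

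\section{Model Description}

\subsection{Preliminaries: Passivity Shortage}

A system with input $v$ and output $z$ is called passivity-short with impact coefficient $\gamma\ge0$ if it has a non-negative $C^1$ storage function $S$ such that
\[
\dot S\le v^\top z+\gamma\|z\|^2
\]
along all trajectories.
As in $\delta$-passivity, our input is the time derivative of a cost, and $S$ may depend on that cost as well as on the state.

The norm $\|\cdot\|$ is Euclidean, and $\bone$ is a vector of ones.
We write $\|v\|_J^2:=v^\top Jv$ and $\osc(v):=\max_kv_k-\min_kv_k$.
Since $\pi$ will denote the population state, angles are written in degrees.
For $n\ge2$, define
\begin{equation}
\gamma_n:=\frac1{1-\cos(180^\circ/n)},\qquad \lambda_n:=\frac2{\gamma_n}.
\end{equation}
Thus $\gamma_2=1$, $\gamma_3=2$, $\gamma_4=2+\sqrt2$, and $\gamma_n\approx0.2n^2$ for large $n$.

Let $D\in\bR^{n\times(n-1)}$ be the matrix whose $k$-th column $D_k$ has $1$ in row $k$, $-1$ in row $k+1$, and zeros elsewhere.
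Then $L:=D^\top D$ is tridiagonal, with $2$ on the diagonal and $-1$ next to it.
We use the following discrete Wirtinger inequality.

\begin{fact}[\cite{FTT1955}]
\label{fa:wirt}
The smallest eigenvalue of $L$ is $\lambda_n$.
\end{fact}

\subsection{Dynamic Decision Making Model with Hidden Groups}

Let $\cA:=\{1,\dots,n\}$ be the strategy set, $\cS$ the probability simplex in $\bR^n$, and $\inte(\cS)$ its relative interior.
The population consists of $N$ groups with masses $m_i>0$ and $\sum_im_i=1$.
The mass of the members of group $i$ who use strategy $k$ is $x^i_k$.
We write $x^i:=(x^i_k)_k\in m_i\cS$ for the state of group $i$, and $x_k:=(x^i_k)_i\in\bR^N$ for the users of strategy $k$.
The same convention applies to other doubly indexed arrays.
The hidden state $x$ lies in $\cX:=\prod_im_i\cS$, and the planner observes only
\[
\pi:=\sum_ix^i\in\cS .
\]

Given its biased cost $\tau^i\in\bR^n$, group $i$ follows
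\begin{equation}
\dot x^i=\eta\,(q^i-x^i),\qquad q^i:=m_iQ^i(\tau^i),
\label{eq:dyn}
\end{equation}
where $\eta>0$ is the update rate.
We call $q^i$ the intended choice of group $i$.

\begin{assumption}
\label{as:Q}
For each $i$, $Q^i=\nabla g_i$ for a $C^2$ function $g_i:\bR^n\to\bR$, and:
\begin{itemize}
\item[(i)] $Q^i(\tau)\in\inte(\cS)$ for all $\tau$.
\item[(ii)] $\partial Q^i_k/\partial\tau_l>0$ whenever $k\ne l$.
\item[(iii)] $g_i(\tau)-\min_k\tau_k$ is bounded above.
\end{itemize}
\end{assumption}

Item (ii) says that the strategies are gross substitutes.
These are standard properties of random utility models~\cite{HS2002}, where $g_i$ is the expected minimal cost.
The main example is the logit model
\begin{equation}
Q^i_k(\tau)=\frac{\exp(-\beta_i(\tau_k+\theta^i_k))}{\sum_l\exp(-\beta_i(\tau_l+\theta^i_l))},\qquad
g_i(\tau)=-\frac1{\beta_i}\log\sum_l\exp(-\beta_i(\tau_l+\theta^i_l)),
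\label{eq:logit}
\end{equation}
with arbitrary $\beta_i>0$ and arbitrary private costs $\theta^i\in\bR^n$.

Since $\bone^\top Q^i=1$, the Hessian of $g_i$ has zero row sums.
Denoting its off-diagonal entries by $w^i_{lr}=w^i_{rl}>0$, we have
\begin{equation}
(\nabla^2g_i\,d)_l=\sum_{r\ne l}w^i_{lr}(d_r-d_l),\qquad d\in\bR^n.
\label{eq:lap}
\end{equation}
In particular, $\nabla^2g_i$ is negative definite on $\bone^\perp$, and $Q^i$ does not change when a multiple of $\bone$ is added to its argument.

\subsection{Bias Model}

The planner posts a cost $T\in\bR^n$.
Group $i$ perceives it as
\begin{equation}
\tau^i_k=T_k+b_k(\pi_k)-a^i_k(x),\qquad a^i_k(x):=\frac{\partial\phi_k}{\partial x^i_k}(x_k).
\label{eq:bias}
\end{equation}
Here $B(\pi):=(b_k(\pi_k))_k$ is the population-wide bias of~\cite{YIet2021}, and $a^i$ is the network bias.
We call the Hessian $J_k:=\nabla^2\phi_k(x_k)\in\bR^{N\times N}$ an influence matrix.
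Its $(i,j)$ entry measures how much cheaper strategy $k$ looks to group $i$ per unit mass of group $j$ that adopts it.
In the linear case $\phi_k(x_k)=\frac12x_k^\top Jx_k$, the model reads $\tau^i=T+B(\pi)-\sum_jJ_{ij}x^j$, which is a multi-group version of~\cite{BD2001}.

\begin{assumption}
\label{as:bias}
The function $b_k$ is $C^1$ near $[0,1]$, and $\phi_k$ is $C^2$ near $\prod_i[0,m_i]$.
For given constants $c^H\ge0$ and $c>0$, the following hold on these sets for every $k\in\cA$:
\begin{itemize}
\item[(i)] $b_k'\ge-c^H$.
\item[(ii)] Every entry of $J_k$ lies in $[0,c]$.
\item[(iii)] $J_k$ is positive semi-definite.
\end{itemize}
\end{assumption}

Item (iii) expresses homophily.
It holds for overlapping social circles, where $J_{ij}=\sum_rs_{ir}s_{jr}$ and $s_{ir}\ge0$ is the involvement of group $i$ in circle $r$.
It also holds when influence decays with distance according to a Gaussian kernel.
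Note that $c$ is a strength per unit mass.
If isolated communities respond with strength $c_0$ to their own shares $x^i/m_i$, then $c=c_0/\min_im_i$.
We impose no smallness condition on $c^H$, $c$ or $\beta_i$.

Throughout the paper, we fix a target $\pi^*\in\inte(\cS)$ and write
\[
e:=\pi-\pi^*,\qquad u:=T+B(\pi),\qquad\gamma:=\gamma_nc .
\]
Thus $u$ is the part of the biased cost that is common to all groups, and $\tau^i=u-a^i(x)$.

\section{Passivity Analysis of the Decision Making Model}

We first explain why the usual storage function fails.
Take $n=2$ and two logit groups with $m_i=1/2$, $\beta_i=\beta$, $\theta^i=0$, $J=cI$ and $u=0$.
The mirrored states $x^1=(\frac14+f,\frac14-f)$ and $x^2=(\frac14-f,\frac14+f)$ form an invariant set, on which
\[
\dot f=\eta\left(\tfrac14\tanh(\beta cf)-f\right).
\]
For $\beta c>4$, the groups move away from the rest point $f=0$ while $\dot u=\dot\pi=0$.
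The sum of the logit storage functions used in~\cite{YIet2021} vanishes exactly at rest points, so it increases during this motion.
Therefore, it cannot certify passivity shortage from $-\dot u$ to $\dot\pi$ with any coefficient.

We change both the output and the storage function.
The new output is the excess of the intended choices over the target,
\begin{equation}
z:=\sum_iq^i-\pi^*=e+\frac1\eta\dot e .
\label{eq:z}
\end{equation}
This signal is used only in the analysis.
To construct the storage function, define
\begin{equation}
G(x,u):=\sum_im_ig_i(u-a^i(x))-u^\top\pi^*+\sum_k\left(x_k^\top\nabla\phi_k(x_k)-\phi_k(x_k)\right).
\end{equation}
Differentiation gives
\begin{equation}
\nabla_uG=z,\qquad\nabla_{x_k}G=J_k(x_k-q_k).
\label{eq:gradG}
\end{equation}

\begin{lemma}
\label{lem:clear}
Under Assumptions~\ref{as:Q} and~\ref{as:bias}, there is a constant $C$ such that
\begin{equation}
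G(x,u)\le C-\big(\min_k\pi_k^*\big)\osc(u)\quad\text{on }\cX\times\bR^n.
\label{eq:coer}
\end{equation}
The function $G(x,\cdot)$ has a unique maximizer $P(x)$ in $\bone^\perp$, and $P$ is $C^1$.
We have $z=0$ if and only if $u-P(x)$ is a multiple of $\bone$.
Moreover, $\Psi(x):=\max_uG(x,u)$ and $p^i:=m_iQ^i(P(x)-a^i(x))$ satisfy
\begin{equation}
\sum_ip^i=\pi^*,\qquad\nabla_{x_k}\Psi=J_k(x_k-p_k).
\label{eq:gradPsi}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Assumption~\ref{as:Q}(iii) and the compactness of $\cX$ give $G\le C+\min_ku_k-u^\top\pi^*$, which implies \eqref{eq:coer}.
Since $\bone^\top z=0$, the function $G(x,\cdot)$ is constant in the direction $\bone$.
By \eqref{eq:lap}, its Hessian is negative definite on $\bone^\perp$.
Together with \eqref{eq:coer}, this shows that it has exactly one critical point in $\bone^\perp$, which is the maximizer.
The implicit function theorem shows that $P$ is $C^1$.
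Finally, \eqref{eq:gradPsi} follows from \eqref{eq:gradG} and $\nabla_uG(x,P(x))=0$.
\end{IEEEproof}

We call $P(x)$ the clearing cost.
The planner cannot compute it, because it depends on the hidden state and on the unknown model.
The next lemma bounds the hidden deviations $q^i-p^i$ by their sum $z$.

\begin{lemma}
\label{lem:subst}
Under Assumptions~\ref{as:Q} and~\ref{as:bias}, for all $(x,u)\in\cX\times\bR^n$,
\begin{equation}
\Delta:=\gamma\|z\|^2-\sum_k\|q_k-p_k\|_{J_k}^2\ \ge\ 0 .
\label{eq:subst}
\end{equation}
If $\Delta=0$ and $z\ne0$, then $J_k=c\bone\bone^\top$ at $x$ for every $k$.
\end{lemma}

\begin{IEEEproof}
Let $d:=u-P(x)$, and relabel the strategies so that $d_1\le\dots\le d_n$.
Define the partial sums
\[
y^i_k:=\sum_{l\le k}(q^i_l-p^i_l),\qquad Y_k:=\sum_iy^i_k,
\]
so that $y^i_0=y^i_n=0$.
We integrate \eqref{eq:lap} along the segment from $P-a^i$ to $u-a^i$ and sum over $l\le k$.
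The terms with $r\le k$ cancel by symmetry, and we obtain
\begin{equation}
y^i_k=m_i\int_0^1\sum_{l\le k<r}w^i_{lr}(P-a^i+sd)\,(d_r-d_l)\,ds\ \ge\ 0 .
\label{eq:flow}
\end{equation}
Since $q_k-p_k=y_k-y_{k-1}$ and the entries of $J_k$ lie in $[0,c]$,
\begin{equation}
\|q_k-p_k\|_{J_k}^2\le y_k^\top J_ky_k+y_{k-1}^\top J_ky_{k-1}\le c\,(Y_k^2+Y_{k-1}^2).
\label{eq:edge}
\end{equation}
Put $Y:=(Y_1,\dots,Y_{n-1})^\top$.
By \eqref{eq:gradPsi}, $z_k=Y_k-Y_{k-1}$, that is, $z=DY$.
Summing \eqref{eq:edge} and using Fact~\ref{fa:wirt}, we get
\[
\sum_k\|q_k-p_k\|_{J_k}^2\le2c\|Y\|^2\le\frac{2c}{\lambda_n}\|z\|^2=\gamma\|z\|^2 .
\]

If $z\ne0$, then $d_n>d_1$, and \eqref{eq:flow} is strictly positive for all $i$ and all $1\le k\le n-1$.
For each $k\in\cA$, at least one of $y_k$ and $y_{k-1}$ then has only positive entries.
Hence, equality in \eqref{eq:edge} forces every entry of $J_k$ to equal $c$.
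\end{IEEEproof}

We can now state the passivity property.

\begin{theorem}
\label{th:pass}
Under Assumptions~\ref{as:Q} and~\ref{as:bias}, the system \eqref{eq:dyn}, \eqref{eq:bias} is passivity-short from $-\dot u$ to $z$ with impact coefficient $\eta\gamma_nc$.
More precisely, the function
\begin{equation}
S(x,u):=\big(\Psi(x)-\min_{\cX}\Psi\big)+\big(\Psi(x)-G(x,u)\big)\ \ge\ 0
\label{eq:S}
\end{equation}
satisfies, for every $C^1$ signal $u$,
\begin{equation}
\dot S=-\dot u^\top z+\eta\gamma\|z\|^2-\eta\Delta-\eta R,\qquad R:=\sum_k\|x_k-p_k\|_{J_k}^2\ \ge\ 0 .
\label{eq:Sdot}
\end{equation}
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:gradG} and \eqref{eq:gradPsi},
\begin{equation}
\nabla_uS=-z,\qquad\nabla_{x_k}S=J_k\big((q_k-p_k)+(x_k-p_k)\big).
\label{eq:gradS}
\end{equation}
By \eqref{eq:dyn}, $\dot x_k=\eta\big((q_k-p_k)-(x_k-p_k)\big)$.
Since $J_k$ is symmetric, the cross terms cancel, and
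\[
\dot S=-\dot u^\top z+\eta\sum_k\left(\|q_k-p_k\|_{J_k}^2-\|x_k-p_k\|_{J_k}^2\right).
\]
This is \eqref{eq:Sdot}.
Lemma~\ref{lem:subst} gives $\Delta\ge0$, and Assumption~\ref{as:bias}(iii) gives $R\ge0$.
\end{IEEEproof}

Unlike the usual storage function, $S$ can take different values at different rest points.
In the example above, $z=0$ and $\dot S=-\eta R$, so hidden polarization dissipates $S$.
The feedback does not have to suppress it.

\section{Passivity-based Design of Mechanisms}

We consider the PI mechanism
\begin{equation}
\dot\mu=\rho(\pi-\pi^*),\qquad T=\mu+\kappa(\pi-\pi^*),
\label{eq:PI}
\end{equation}
with $\kappa>0$ and $\rho>0$.
The closed loop has a unique solution for all $t\ge0$, because its vector field is $C^1$, $\cX$ is forward invariant and $\dot\mu$ is bounded.
Also, $\bone^\top\mu$ is constant.
This section shows that the gains which work for all populations under Assumptions~\ref{as:Q} and~\ref{as:bias} are exactly those with
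\begin{equation}
\kappa\ge c^H+\gamma_nc\qquad\text{and}\qquad\rho\ge\eta\gamma_nc .
\label{eq:gain}
\end{equation}

\subsection{Sufficiency of the Gain Conditions}

Write $\bar\kappa:=\kappa-c^H-\gamma$ and $\bar\rho:=\rho-\eta\gamma$ for the margins in \eqref{eq:gain}.
The following lemma shows that the mechanism makes up for the shortage in Theorem~\ref{th:pass}.

\begin{lemma}
\label{lem:mech}
Under Assumption~\ref{as:bias} and \eqref{eq:gain}, the function
\[
H(e):=\frac{\bar\rho}{2\eta}\|e\|^2+\sum_k\int_0^{e_k}\big(\kappa-\gamma+b_k'(\pi_k^*+s)\big)\,s\,ds
\]
is non-negative for $\pi\in\cS$, and along \eqref{eq:PI} it satisfies
\begin{equation}
\dot H\le\dot u^\top z-\eta\gamma\|z\|^2-\bar\rho\|e\|^2-\frac{\bar\kappa}\eta\|\dot e\|^2 .
\label{eq:Hdot}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $K:=\diag\big(\kappa-\gamma+b_k'(\pi_k)\big)$.
Its diagonal entries are at least $\bar\kappa\ge0$ for all $\pi_k\in[0,1]$, so $H\ge0$.
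From \eqref{eq:z} and \eqref{eq:PI}, we have $\dot u-\eta\gamma z=\bar\rho e+K\dot e$.
Taking the inner product with $z=e+\dot e/\eta$ gives
\[
\dot u^\top z-\eta\gamma\|z\|^2=\bar\rho\|e\|^2+\frac1\eta\dot e^\top K\dot e+\left(\frac{\bar\rho}\eta e^\top\dot e+e^\top K\dot e\right).
\]
The last bracket equals $\dot H$, and \eqref{eq:Hdot} follows.
\end{IEEEproof}

\begin{theorem}
\label{th:conv}
Consider the closed loop \eqref{eq:dyn}, \eqref{eq:bias}, \eqref{eq:PI} under Assumptions~\ref{as:Q} and~\ref{as:bias}, and suppose that \eqref{eq:gain} holds.
Then the following hold for every $x(0)\in\cX$ and $\mu(0)\in\bR^n$:
\begin{itemize}
\item[(i)] The cost $T$ is bounded, $\lim_{t\to\infty}\pi(t)=\pi^*$, and every limit point of $(x,\mu)$ is an equilibrium.
\item[(ii)] If both inequalities in \eqref{eq:gain} are strict and $g_i$, $b_k$, $\phi_k$ are real analytic, then $x(t)$ and $T(t)$ converge.
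\end{itemize}
\end{theorem}

\begin{IEEEproof}
(i) Let $V:=S+H$.
Adding \eqref{eq:Sdot} and \eqref{eq:Hdot}, we obtain
\begin{equation}
\dot V\le-\bar\rho\|e\|^2-\frac{\bar\kappa}\eta\|\dot e\|^2-\eta\Delta-\eta R\ \le\ 0 .
\label{eq:Vdot}
\end{equation}
Hence $\Psi-G\le V(0)$, and \eqref{eq:coer} shows that $\osc(u)$ is bounded.
Since $u-\mu$ is bounded and $\bone^\top\mu$ is constant, $\mu$ and $T$ are bounded.

The set $\Omega$ of limit points is therefore compact.
It consists of trajectories defined for all $t\in\bR$, and $V$ has a constant value $V_\infty$ on it.
Take one of these trajectories.
By \eqref{eq:Vdot}, $\Delta=R=0$ along it.
At a time when $z\ne0$, Lemma~\ref{lem:subst} gives $J_k=c\bone\bone^\top$ for all $k$.
Since $\bone^\top(x_k-p_k)=e_k$, we then have $0=R=c\|e\|^2$.
Thus $e^\top z=0$ at all times, and
\[
\frac d{dt}\|e\|^2=2\eta\,e^\top(z-e)=-2\eta\|e\|^2 .
\]
Boundedness as $t\to-\infty$ forces $e\equiv0$.
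This proves $\pi(t)\to\pi^*$.

On the same trajectory, $\mu$ and $u$ are constant and $z\equiv0$, so $q=p$ by Lemma~\ref{lem:clear}.
Since $R=0$ and $J_k$ is positive semi-definite, $\dot a_k=J_k\dot x_k=\eta J_k(p_k-x_k)=0$.
Therefore, every $\tau^i$ is constant, and so is $q$.
The only solution of $\dot x=\eta(q-x)$ that is bounded on $\bR$ is then $x\equiv q$.
Hence, the trajectory is an equilibrium.

(ii) We regard $V$ as a function of $(x,u)$ and $\Omega$ as a set in these coordinates.
The analytic implicit function theorem shows that $P$, and hence $V$, is analytic near $\Omega$.
Put $\sigma:=(\|e\|^2+\|\dot e\|^2+R)^{1/2}$.
We have $\|J_kv\|^2\le\|J_k\|\,\|v\|_{J_k}^2$ for every $v$, and $\|\nabla H\|$ is at most a constant times $\|e\|$.
Thus \eqref{eq:subst}, \eqref{eq:gradS} and \eqref{eq:Vdot} give constants $\epsilon,C>0$ such that
\[
\dot V\le-\epsilon\sigma^2,\qquad\|\nabla V\|\le C\sigma,\qquad\|\dot u\|+\sum_k\|\dot a_k\|\le C\sigma .
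\]
The gradient inequality of \L ojasiewicz~\cite{L1963} states that, near each point of $\Omega$, $|V-V_\infty|^\alpha\le C'\|\nabla V\|$ for some $\alpha\in(0,1)$ and $C'>0$.
By compactness, one pair $(\alpha,C')$ works in a neighborhood of $\Omega$.
For large $t$ with $V>V_\infty$, it follows that
\[
-\frac d{dt}(V-V_\infty)^{1-\alpha}\ge\frac{(1-\alpha)\epsilon}{CC'}\,\sigma .
\]
If $V$ reaches $V_\infty$, then $\sigma=0$ from that time on.
In both cases $\sigma$ is integrable, so $u$ and $a$ converge.
Then $q$ converges, $x$ converges by \eqref{eq:dyn}, and so does $T=u-B(\pi)$.
\end{IEEEproof}

To choose the gains, the planner needs only $n$ and upper bounds on $c^H$, $c$ and $\eta$.
The hidden limit may depend on the initial state, but the aggregate limit is always $\pi^*$.
When $\bar\rho>0$, \eqref{eq:Vdot} also gives the transient bound $\int_0^\infty\|\pi-\pi^*\|^2dt\le V(0)/\bar\rho$.

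\subsection{Necessity of the Gain Conditions}
\label{ssec:nec}

We construct populations in which the substitution between strategies runs along a chain.
Each consists of $3n-2$ logit groups \eqref{eq:logit}.
The parameters are $h_1,h_2,M>0$ and a symmetric matrix $\bar J\in[0,c]^{2\times2}$.
Let $m:=\frac14\min_k\pi_k^*$.
\begin{itemize}
\item For $k=1,\dots,n-1$ and $j=1,2$, the link group $(k,j)$ has mass $m$ and $\beta=4/(mh_j)$.
It favors the strategies $k$ and $k+1$.
\item For each $k\in\cA$, an anchor group with $\beta=1$ favors only strategy $k$.
Its mass is $\pi_k^*-m$ if $k\in\{1,n\}$, and $\pi_k^*-2m$ otherwise.
\item The private cost $\theta^i_k$ is $0$ if group $i$ favors $k$, and $M$ otherwise.
\item The biases are $b_k(\pi_k)=-c^H\pi_k$ and $\phi_k(x_k)=\frac12x_k^\top Jx_k$.
The matrix $J$ has a block $\bar J$ for each pair of groups $(k,1),(k,2)$, and zeros elsewhere.
\end{itemize}
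Assumption~\ref{as:Q} and Assumption~\ref{as:bias}(i), (ii) hold.
Assumption~\ref{as:bias}(iii) holds if $\bar J$ is positive semi-definite.

Consider the states in which all groups use only favored strategies.
We describe them by $f_1,f_2\in\bR^{n-1}$, where group $(k,j)$ puts mass $m/2+f_{j,k}$ on strategy $k$ and $m/2-f_{j,k}$ on strategy $k+1$.
Then
\begin{equation}
\pi-\pi^*=D(f_1+f_2).
\label{eq:chain}
\end{equation}
Let $x^\circ$ be the state with $f_1=f_2=0$.
We will choose the parameters so that
\begin{equation}
h_1+h_2>2\bar c,\qquad\text{where }\bar c:=\bar J_{11}-2\bar J_{12}+\bar J_{22}.
\label{eq:convex}
\end{equation}

\begin{lemma}
\label{lem:unique}
Suppose that \eqref{eq:convex} holds.
For all large $M$, exactly one state $x_M\in\cX$ with $\pi=\pi^*$ is a rest point of \eqref{eq:dyn}, \eqref{eq:bias} for some constant $T$.
This $T$ is unique up to a multiple of $\bone$, and $x_M\to x^\circ$ as $M\to\infty$.
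\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:unique}.
\end{IEEEproof}

Under \eqref{eq:PI}, each invariant slice $\bone^\top\mu=\text{const}$ thus contains exactly one equilibrium.
The slices have identical dynamics up to a shift of $\mu$.

\begin{lemma}
\label{lem:null}
In the setting of Lemma~\ref{lem:unique}, suppose that the closed-loop Jacobian at this equilibrium has an eigenvalue with positive real part.
Then the initial states in $\cX\times\bR^n$ for which $\pi(t)\to\pi^*$ form a set of Lebesgue measure zero.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:null}.
\end{IEEEproof}

We are now in a position to prove the converse of Theorem~\ref{th:conv}.

\begin{theorem}
\label{th:sharp}
Fix $n\ge2$, $\eta>0$, $c^H\ge0$, $c>0$, $\pi^*\in\inte(\cS)$ and gains $\kappa,\rho>0$.
\begin{itemize}
\item[(i)] If \eqref{eq:gain} is violated, there is a logit population with linear biases, satisfying Assumptions~\ref{as:Q} and~\ref{as:bias}, for which $\pi(t)$ under \eqref{eq:PI} fails to converge to $\pi^*$ from almost every initial state.
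\item[(ii)] If Assumption~\ref{as:bias}(iii) is dropped, such a population exists whether or not \eqref{eq:gain} holds.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Let $\hat\kappa:=\kappa-c^H$.
At an equilibrium with hidden state $x$, the linearized closed loop is
\begin{equation}
\begin{aligned}
\delta\dot x^i&=-\eta\,\delta x^i-\eta\beta_i\Big(\diag(x^i)-\frac{x^i(x^i)^\top}{m_i}\Big)\delta\tau^i,\\
\delta\tau^i&=\delta\mu+\hat\kappa\,\delta\pi-\sum_jJ_{ij}\,\delta x^j,\qquad\delta\dot\mu=\rho\,\delta\pi,
\end{aligned}
\label{eq:lin}
\end{equation}
with $\delta x^i,\delta\mu\in\bone^\perp$.
Its coefficients depend on $M$ only through $x$, and they are continuous on $\cX$.
By Lemmas~\ref{lem:unique} and~\ref{lem:null}, it is enough to find parameters with \eqref{eq:convex} for which \eqref{eq:lin} has an eigenvalue with positive real part at $x=x^\circ$.

At $x^\circ$, the matrix $\beta_i(\diag(x^i)-x^i(x^i)^\top/m_i)$ equals $D_kD_k^\top/h_j$ for the link group $(k,j)$ and vanishes for the anchors.
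Hence, the variations in which $\delta x$ is supported on favored strategies form an invariant subspace.
With $v:=D^\top\delta\mu$, the dynamics on this subspace are
\begin{equation}
h_j\Big(\frac{\dot f_j}\eta+f_j\Big)=2(\bar J_{j1}f_1+\bar J_{j2}f_2)-v-\hat\kappa L(f_1+f_2),\qquad\dot v=\rho L(f_1+f_2).
\label{eq:red}
\end{equation}
We restrict $f_1,f_2,v$ further to multiples of an eigenvector of $L$ for $\lambda_n$.
Let $E(s):=(1+s)\diag(h_1,h_2)-2\bar J$.
The eigenvalues of the resulting three-dimensional system are $\eta s$, where $s$ ranges over the roots of
\begin{equation}
\chi(s):=s\det E(s)+\lambda_n\Big(\hat\kappa s+\frac\rho\eta\Big)\big((h_1+h_2)(1+s)-2\bar c\big).
\label{eq:char}
\end{equation}
Here we used $\det(E+t\bone\bone^\top)=\det E+t(E_{11}-2E_{12}+E_{22})$.
The leading term of $\chi$ is $h_1h_2s^3$.

(i) Take $\bar J=\diag(c,0)$, so that each link has one conformist group and one group without network bias.
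Then $\bar c=c$.
Suppose first that $h_1+h_2=2c$.
In this case $\chi(s)=s(h_1h_2s^2+\chi_1s+\chi_0)$, where
\[
\chi_1=2h_1h_2-2ch_2+2c\lambda_n\hat\kappa,\qquad\chi_0=h_1h_2-2ch_2+2c\lambda_n\rho/\eta .
\]
As $h_1\to0$,
\[
\chi_1\to2c\lambda_n(\kappa-c^H-\gamma_nc),\qquad\chi_0\to2c\lambda_n(\rho/\eta-\gamma_nc).
\]
If \eqref{eq:gain} is violated, we can fix $h_1>0$ so small that $\chi_1<0$ or $\chi_0<0$.
The quadratic factor then has a root with positive real part.
Such a root of $\chi$ persists when $h_2$ is increased slightly, and this increase ensures \eqref{eq:convex}.

(ii) Take $\bar J_{11}=c$, $\bar J_{12}=c/2$, $\bar J_{22}=0$ and $h_1=h_2=h$.
Then $\bar c=0$, so \eqref{eq:convex} holds for all $h>0$.
As $h\to0$, $\chi(1)\to\det(2\bar J)=-c^2$.
For small $h$, we thus have $\chi(1)<0$, and $\chi$ has a real root greater than $1$.
\end{IEEEproof}

Theorem~\ref{th:sharp} also shows that the coefficient in Theorem~\ref{th:pass} cannot be lowered for the class by any other choice of storage functions.
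Indeed, suppose that a coefficient $\eta\gamma'$ with $\gamma'<\gamma$ were valid.
Choose $\kappa>c^H+\gamma'$ and $\eta\gamma'<\rho<\eta\gamma$.
The proof of Lemma~\ref{lem:mech} applies with $\gamma'$ in place of $\gamma$, so $e$ would be square integrable.
Since $\dot e$ is bounded, we would get $e\to0$ for every population and initial state, contradicting Theorem~\ref{th:sharp}(i).

\subsection{Limitation of General Mechanisms}

The proportional threshold is not specific to the PI structure.
Consider a mechanism
\begin{equation}
\dot\xi=\Gamma(\xi,\pi),\qquad T=\Lambda(\xi,\pi),
\label{eq:gen}
\end{equation}
with a finite-dimensional state $\xi$, where $\Gamma$ and $\Lambda$ are $C^1$ with bounded derivatives.
We call $\partial\Lambda/\partial\pi$ its instantaneous gain.
This matrix is symmetric, for example, when each $T_k$ depends directly only on $\xi$ and $\pi_k$.

\begin{theorem}
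\label{th:any}
Suppose that the instantaneous gain of \eqref{eq:gen} is everywhere symmetric, with eigenvalues at most a constant $\kappa<c^H+\gamma_nc$.
Then there is a logit population satisfying Assumptions~\ref{as:Q} and~\ref{as:bias} for which every closed-loop equilibrium with $\pi=\pi^*$ is unstable.
\end{theorem}

\begin{IEEEproof}
Use the population of Section~\ref{ssec:nec} with $\bar J=\diag(c,0)$ and $h_2=3c$.
Then \eqref{eq:convex} holds for all $h_1>0$.
By Lemma~\ref{lem:unique}, for large $M$ every equilibrium in question has hidden state $x_M$.
The derivatives of $(\Gamma,\Lambda)$ lie in a fixed compact set, on which $K_0:=\partial\Lambda/\partial\pi$ is symmetric and $K_0\preceq\kappa I$.

As before, evaluate the linearization at $x^\circ$ and restrict it to the invariant subspace with coordinates $(f_1,f_2,\delta\xi)$.
Multiply its matrix by $h_1/\eta$ and let $h_1\to0$.
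Uniformly over the compact set, the result converges to a matrix whose only nonzero rows are those of $f_1$.
The diagonal block of these rows is
\[
2cI+c^HL-D^\top K_0D .
\]
This block is symmetric.
Its Rayleigh quotient at an eigenvector of $L$ for $\lambda_n$ is at least $\lambda_n(\gamma_nc+c^H-\kappa)>0$.

The largest real part of the eigenvalues is uniformly continuous on bounded sets of matrices.
We can therefore fix $h_1$ so small that it has a positive lower bound at $x^\circ$ over the whole compact set.
Since $x_M\to x^\circ$, it remains positive at $x_M$ for large $M$.
\end{IEEEproof}

\begin{remark}
Without a network bias, Assumption~\ref{as:bias} holds for every $c>0$.
Theorem~\ref{th:conv} then gives convergence for $\kappa>c^H$ and any $\rho>0$, which is the condition of \cite[Theorem~1]{YIet2021}.
Hidden conformity changes this condition in two ways.
First, it is weighted by $\gamma_n$, which grows quadratically with the number of strategies.
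Second, the integral gain must keep up with the update rate.
If $\rho<\eta\gamma_nc$, no proportional gain works for the whole class, so a slow integrator is not a safe design.
\end{remark}

\begin{remark}
\label{rem:credit}
Lyapunov functions that add a maximal value and a gap to it, as in \eqref{eq:S}, are known for gradient descent-ascent~\cite{YKH2020,D2021}.
There, as in the strongly concave case of~\cite{LJJ2020}, the required ratio of time scales depends on a curvature constant of the inner problem.
The curvature of $G(x,\cdot)$ has no positive lower bound over our class, and Lemma~\ref{lem:subst} takes its place.
The use of gross substitutes for price adjustment goes back to~\cite{ABH1959}.
The signal $z$ is the error passed through a Popov-type multiplier.
The nudge in~\cite{CL2018} assumes that the intended choice is measured, whereas \eqref{eq:PI} does not need it.
\end{remark}

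\section{Conclusion}

We studied the inducement of conformist decision makers on a hidden homophilic network by one common cost.
A storage function built on the clearing cost gave a passivity inequality that is uniform in the network, the preferences and the noise.
From this inequality and matching counterexamples, we found that the PI mechanism works for the whole class exactly when $\kappa\ge c^H+\gamma_nc$ and $\rho\ge\eta\gamma_nc$.
These are worst-case thresholds, and a particular network may need less.
The analysis assumes a common update rate, symmetric additive influence and no prescribed bound on the cost.
Unequal update rates, directed networks and the multiplicative bias of~\cite{YIet2021} are not covered.

\appendices

\section{Proof of Lemma~\ref{lem:unique}}
\label{app:unique}

Let $\nu(x)$ be the total mass on unfavored strategies, and let $\cX^*:=\{x\in\cX\mid\pi=\pi^*\}$.
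With $0\log0:=0$, define
\[
F(x):=\sum_{i,k}\frac1{\beta_i}x^i_k\log x^i_k-\frac12\sum_kx_k^\top Jx_k,\qquad F_M:=F+M\nu .
\]
By \eqref{eq:logit}, $x$ is a rest point for the common cost $u$ if and only if its entries are positive and, for each $i$,
\[
\beta_i^{-1}\log x^i_k+\theta^i_k-(Jx_k)_i+u_k
\]
is independent of $k$.
These are the Lagrange conditions for $F_M$ on $\cX^*$.
Hence, the rest points in question are the positive critical points of $F_M$ on $\cX^*$, and each of them determines $u$ and $T$ up to a multiple of $\bone$.

\emph{Existence.}
The set $\cX^*$ contains the positive point $x^i=m_i\pi^*$, and $s\log s$ has slope $-\infty$ at $0$.
Therefore, every minimizer of $F_M$ on $\cX^*$ is positive, and so it is a critical point.

\emph{Localization.}
Let $x$ be a positive critical point.
Replace the quadratic term of $F_M$ by its linearization at $x$.
The resulting function is convex and has $x$ as a critical point, so $x$ minimizes it on $\cX^*$.
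All its terms other than $M\nu$ are bounded independently of $x$ and $M$.
Comparison with $x^\circ$, where $\nu=0$, gives $\nu(x)\le C/M$ with $C$ independent of $M$.

\emph{Uniqueness.}
Let $\delta$ be tangent to $\cX^*$, and let $\delta_{\rm un}$ collect its unfavored entries.
The Cauchy--Schwarz inequality gives $\delta_1^2/s_1+\delta_2^2/s_2\ge(\delta_1-\delta_2)^2/m$ whenever $s_1,s_2>0$ and $s_1+s_2\le m$.
At a positive $x\in\cX^*$, we therefore have
\begin{equation}
\delta^\top\nabla^2F(x)\,\delta\ge Z(\delta)+\frac{\|\delta_{\rm un}\|^2}{\nu(x)\max_i\beta_i},\qquad
Z(\delta):=\sum_{k,j}\frac{h_j}4\Big(\delta^{(k,j)}_k-\delta^{(k,j)}_{k+1}\Big)^2-\sum_k\delta_k^\top J\delta_k .
\label{eq:hess}
\end{equation}
If $\delta_{\rm un}=0$, then \eqref{eq:chain} and the injectivity of $D$ show that $\delta$ has coordinates $f_2=-f_1$.
In that case,
\[
Z(\delta)=(h_1+h_2-2\bar c)\|f_1\|^2 .
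\]
By \eqref{eq:convex}, $Z$ is positive definite on this subspace.
By compactness of the unit sphere, there is $\epsilon>0$ such that the lower bound in \eqref{eq:hess} is positive definite on the whole tangent space whenever $\nu(x)\le\epsilon$.
Since $\nu$ is linear, $F_M$ is strictly convex on the convex set of positive $x\in\cX^*$ with $\nu(x)\le\epsilon$, for every $M$.
For $M>C/\epsilon$, this set contains all positive critical points.
Hence, there is only one, and it is the minimizer $x_M$.

\emph{Limit.}
On the face $\{x\in\cX^*\mid\nu(x)=0\}$, the Hessian of $F$ is bounded below by $Z$, and $F$ is even in $f_1$.
Thus $x^\circ$ is the unique minimizer of $F$ on this face.
We have $\nu(x_M)\to0$ and $F(x_M)\le F_M(x_M)\le F(x^\circ)$.
Every limit point of $x_M$ therefore equals $x^\circ$.
\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:null}}
\label{app:null}

Fix a slice $\bone^\top\mu=\text{const}$, and take a solution with $\pi(t)\to\pi^*$.
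We show that it converges to the equilibrium of the slice.

Suppose that $\mu$ is unbounded.
Then there are a strategy $k$ and times $t_r\to\infty$ such that $\mu_k(t_r)-\min_l\mu_l(t_r)\to\infty$.
Since $\dot\mu$ and $\tau^i-\mu$ are bounded, $q^i_k\to0$ uniformly on $[t_r,t_r+1]$ for all $i$.
By \eqref{eq:dyn}, $\pi_k(t_r+1)-\exp(-\eta)\pi_k(t_r)\to0$.
This contradicts $\pi_k(t)\to\pi_k^*>0$.

Hence $\mu$ is bounded, and the entries of $q$ are bounded away from zero.
The limit set $\Omega$ is compact and invariant, and on it $x$ is positive and $\pi=\pi^*$.
Along a trajectory in $\Omega$, we have $\dot\mu=0$ and $\sum_i\dot x^i=0$.
Using \eqref{eq:logit} and the function $F_M$ of Appendix~\ref{app:unique}, we obtain
\[
\dot F_M=-\eta\sum_{i,k}\frac1{\beta_i}(x^i_k-q^i_k)(\log x^i_k-\log q^i_k).
\]
This is negative except at an equilibrium.
By the invariance principle, the trajectory tends to the unique equilibrium of the slice both as $t\to\infty$ and as $t\to-\infty$.
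The monotone function $F_M$ has the same limit at both ends, so it is constant, and the trajectory is the equilibrium itself.
Thus $\Omega$ is this single point.

We finally apply the center-stable manifold theorem \cite[Theorem~III.7]{S1987} to the time-one map on the affine hull of the slice.
It provides a neighborhood of the equilibrium such that all points whose forward orbits stay in this neighborhood lie on a $C^1$ manifold tangent to the center-stable subspace.
Because of the unstable eigenvalue, this manifold has positive codimension and hence measure zero.
Every solution that converges to the equilibrium lies on it at some integer time.
The time-$t$ maps are local diffeomorphisms, so the corresponding initial states lie in a countable union of null sets.
Fubini's theorem over the slices completes the proof.
\hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{BD2001}
W.~A. Brock and S.~N. Durlauf, ``Discrete choice with social interactions,'' \emph{Rev. Econ. Stud.}, vol.~68, no.~2, pp.~235--260, 2001.

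\bibitem{FS2013}
M.~J. Fox and J.~S. Shamma, ``Population games, stable games, and passivity,'' \emph{Games}, vol.~4, no.~4, pp.~561--583, 2013.

\bibitem{PMS2019}
S.~Park, N.~C. Martins, and J.~S. Shamma, ``Payoff dynamics model and evolutionary dynamics model: Feedback and convergence to equilibria,'' arXiv:1903.02018, 2019.

\bibitem{AM2021}
M.~Arcak and N.~C. Martins, ``Dissipativity tools for convergence to Nash equilibria in population games,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~8, no.~1, pp.~39--50, 2021.

\bibitem{CC2023}
L.~Cianfanelli and G.~Como, ``On the stability of the logit dynamics in population games,'' arXiv:2307.03507, 2023.

\bibitem{MCH2025}
N.~C. Martins, J.~Cert\'orio, and M.~S. Hankins, ``Counterclockwise dissipativity, potential games and evolutionary Nash equilibrium learning,'' \emph{IEEE Trans. Autom. Control}, 2025.

\bibitem{JM2026}
T.~Jeng and N.~C. Martins, ``Learning in large populations with anticipatory payoffs: Bregman meets Willems and Lyapunov,'' arXiv:2610.04086, 2026.

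\bibitem{CL2018}
Y.~Cheng and C.~Langbort, ``On informational nudging for boundedly rational decision makers,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018.

\bibitem{GPet2025}
R.~Gavin, K.~Paarporn, M.~Ye, L.~Zino, and M.~Cao, ``Adaptive-gain control for equilibrium selection in the logit dynamics,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2025, pp.~3794--3799.

\bibitem{MKU2016}
T.~Morimoto, T.~Kanazawa, and T.~Ushio, ``Subsidy-based control of heterogeneous multiagent systems modeled by replicator dynamics,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~10, pp.~3158--3163, 2016.

\bibitem{F2025}
S.~Fujishima, ``From aggregate observations to social optimum: An adaptive pricing scheme in heterogeneous congestion games,'' arXiv:2512.17157, 2025.

\bibitem{RYZ2026}
R.~Raineri, M.~Ye, and L.~Zino, ``On a closed-loop controller for the coevolutionary model of actions and opinions via broadcasting information,'' arXiv:2609.22986, 2026.

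\bibitem{YIet2021}
S.~Yamashita, K.~Irifune, T.~Hatanaka, Y.~Wasa, K.~Hirata, and K.~Uchida, ``Passivity-based analysis and design for population dynamics with conformity biases,'' arXiv:2111.10560, 2021.

\bibitem{FTT1955}
K.~Fan, O.~Taussky, and J.~Todd, ``Discrete analogs of inequalities of Wirtinger,'' \emph{Monatsh. Math.}, vol.~59, pp.~73--90, 1955.

\bibitem{HS2002}
J.~Hofbauer and W.~H. Sandholm, ``On the global convergence of stochastic fictitious play,'' \emph{Econometrica}, vol.~70, no.~6, pp.~2265--2294, 2002.

\bibitem{L1963}
S.~\L ojasiewicz, ``Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels,'' in \emph{Les \'Equations aux D\'eriv\'ees Partielles}. Paris: CNRS, 1963, pp.~87--89.

\bibitem{YKH2020}
J.~Yang, N.~Kiyavash, and N.~He, ``Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems,'' in \emph{Advances in Neural Information Processing Systems}, 2020.

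\bibitem{D2021}
T.~T. Doan, ``Convergence rates of two-time-scale gradient descent-ascent dynamics for solving nonconvex min-max problems,'' arXiv:2112.09579, 2021.

\bibitem{LJJ2020}
T.~Lin, C.~Jin, and M.~I. Jordan, ``On gradient descent ascent for nonconvex-concave minimax problems,'' in \emph{Proc. Int. Conf. Machine Learning}, 2020.

\bibitem{ABH1959}
K.~J. Arrow, H.~D. Block, and L.~Hurwicz, ``On the stability of the competitive equilibrium, II,'' \emph{Econometrica}, vol.~27, no.~1, pp.~82--109, 1959.

\bibitem{S1987}
M.~Shub, \emph{Global Stability of Dynamical Systems}. New York: Springer, 1987.

\end{thebibliography}

\end{document}
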